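# The Eigenvalue Gain of a Differential Operator in the Neural Tangent Kernel of Deep Tanh Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A differential operator in the loss replaces the eigenvalues $\lambda_j$ of the neural tangent kernel (NTK) by new eigenvalues $\mu_j$. We ask how large the ratio $\mu_j/\lambda_j$ is. For deep tanh networks on a $d$-dimensional domain and an operator of order $k$, we prove that it equals $\gamma j^{2k/d}$ in geometric mean, where $\gamma$ is an explicit Mahler-type mean of the principal symbol. No ellipticity, symmetry or common eigenbasis is assumed. Lower-order terms and boundary penalties do not affect $\gamma$. We also show that a lower bound on the ratio, stated earlier for general activations, is false.

## 1 Introduction

Physics-informed neural networks (PINNs) [1] solve an equation $\mathcal Tu=f$ by minimizing its residual. Like other networks, they learn some components of the target much more slowly than others [2,3]. For wide networks, this spectral bias is described by the NTK [4], whose eigenvalues are the rates at which the components are learned.

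Gan, Li, Lin and Shi [5] studied the loss
$$\mathcal L(u;\mathcal T)=\frac1{2n}\sum_{i=1}^n\big(\mathcal Tu(x_i;\theta)-f_i\big)^2$$
on a convex domain. They showed that its NTK is $\mathcal T_x\mathcal T_{x'}K(x,x')$, where $K$ is the NTK of the $\ell^2$ loss. Let $\mu_j$ and $\lambda_j$ be the eigenvalues of these two kernels. Section 3.3 of [5] states that $\lambda_j/\mu_j$ is bounded for a large class of operators, and the experiments there suggest that $\mu_j/\lambda_j$ grows. We ask for the actual size of this gain, and for the features of the equation that determine it.

Existing results rely on special structure. If the kernel and the operator share an eigenbasis, the eigenvalues simply multiply [6,7]. Decay rates are known for shallow networks with powers of ReLU, on an interval [8] and, for rotation-invariant operators, on a sphere [9]. For shallow Fourier feature networks, the symbol of $\mathcal T$ enters the frequency dynamics explicitly once boundary terms are dropped [10]. For tanh, the usual activation in PINNs, the eigenvalues on a sphere decay faster than every power [11,12]. Estimates of that kind cannot detect the ratio. In our setting $\log\lambda_j$ and $\log\mu_j$ agree to leading order, which is $j^{2/(3d)}$, and the operator appears only in their difference, of order $\log j$.

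In this paper, we determine this difference on average, including its constant term. The result covers every nonzero operator with constant coefficients and a large class with variable coefficients. For example, on a disc centered at the origin, the wave operator gains exactly $1/4$ as much as the Laplacian and the heat operator $1/16$, at every depth. We also show that the bound in [5] fails in general, and we prove a corrected form for tanh.

Our result is a limit theorem of Szegő type. The closest precedent we know is due to Parfenov [13], where a weight enters the singular values of an embedding of analytic functions through its geometric mean. The eigenvalue count is in the spirit of Widom [14], and the commutator argument in Lemma 3.5 follows [15,16]. Wave packets and almost analytic extensions are standard tools [17]. The additional difficulty here is that $\mathcal T$ acts without boundary conditions, so it may almost annihilate many leading modes.

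Section 2 fixes the setting. Section 3 contains the theorem, its proof and the counterexample. Section 4 evaluates the constant for operators used in [5], and Section 5 concludes. Two estimates on the tanh kernel are proved in the appendices.

## 2 Preliminary

### 2.1 Function Spaces

Let $\mathcal X\subset\mathbb R^d$ be a bounded convex open set whose boundary lies in the zero set of a nonzero polynomial $\Theta$. Boxes, polytopes and balls are examples. Function spaces are complex, $\|\cdot\|$ is the norm of $L^2(\mathcal X)$, and $\hat f(\xi)=\int e^{-ix\cdot\xi}f(x)\,dx$. Singular values are denoted by $s_1\ge s_2\ge\cdots$. The positive constants $C$ and $a$ may change from line to line.

A *cutoff* is a real, compactly supported function with $|D^\alpha\chi|\le C^{|\alpha|+1}(|\alpha|!)^{5/4}$ for all $\alpha$. Bump functions and partitions of unity exist in this class, and $|\hat\chi(\xi)|\le Ce^{-a|\xi|^{4/5}}$ [18, Chapter 1].

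### 2.2 Settings of the Network

We take the network of [5] with $\sigma=\tanh$, $L$ hidden layers and an optional bias of size $\beta\ge0$:
$$z^1=W^0x+\beta b^0,\qquad z^{l+1}=m_l^{-1/2}W^l\sigma(z^l)+\beta b^l,\quad l=1,\dots,L.$$
All parameters are initialized as independent standard normal variables. At infinite width, each coordinate of $z^l$ is a centered Gaussian field $Z_l$ with covariance $Q_l$, where
$$Q_1(x,x')=x\cdot x'+\beta^2,\qquad Q_{l+1}(x,x')=\mathbb E\,\sigma(Z_l(x))\sigma(Z_l(x'))+\beta^2 .$$
With $\dot Q_l(x,x')=\mathbb E\,\sigma'(Z_l(x))\sigma'(Z_l(x'))$, the NTK is [4]
$$K=\sum_{l=1}^{L+1}Q_l\prod_{i=l}^{L}\dot Q_i.\tag{1}$$

**Assumption 1.** Either $\beta>0$ and $L\ge1$, or $\beta=0$, $L\ge2$ and $0\notin\mathcal X$.

The second case includes the deep bias-free networks of [5] on $(0,1)^d$.

### 2.3 Operators and Eigenvalues

Let $\mathcal T=\sum_{|\alpha|\le k}a_\alpha(x)D^\alpha$ have bounded real coefficients, Lipschitz for $|\alpha|=k$. They may be vector-valued, so that $\mathcal T=\nabla$ is allowed. The principal symbol is $p(x,\xi)=\sum_{|\alpha|=k}a_\alpha(x)(i\xi)^\alpha$.

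**Assumption 2.** There is $C_{\mathcal T}$ such that $\|v\|\le C_{\mathcal T}\|\mathcal Tv\|$ for all $v\in C_0^\infty(\mathcal X)$, and $\log|p|\in L^1(\mathcal X\times S^{d-1})$.

The inequality is the one assumed in [5]. Hörmander [19] proved that it holds on bounded domains for every nonzero operator with constant coefficients. All such operators therefore satisfy Assumption 2.

Let $\lambda_j$ and $\mu_j$ be the decreasing eigenvalues of $K$ and $\mathcal T_x\mathcal T_{x'}K$ on $L^2(\mathcal X)$. Let $\mathcal H$ be the reproducing kernel Hilbert space (RKHS) of $K$ on $\mathbb R^d$. Then $\lambda_j^{1/2}$ and $\mu_j^{1/2}$ are the singular values of the maps $f\mapsto f$ and $f\mapsto\mathcal Tf$ from $\mathcal H$ to $L^2(\mathcal X)$.

Let $V_N\subset\mathcal H$ be spanned by the first $N$ singular vectors of the first map. Thus $\|f\|^2\ge\lambda_N\|f\|_{\mathcal H}^2$ on $V_N$, and the reverse inequality holds on $V_N^\perp$.

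### 2.4 The Phase Space of the Network

For $x\in\mathcal X$, let
$$g_l(x)=\operatorname{Cov}\big(\nabla Z_l(x)\mid Z_l(x)\big)=\Big[\nabla_x\nabla_{x'}^{\top}Q_l-Q_l^{-1}\,\nabla_xQ_l\,(\nabla_xQ_l)^{\top}\Big]_{x'=x}.$$
For positive semidefinite matrices $\Gamma_1,\dots,\Gamma_L$, at least one of them invertible, define
$$c[\Gamma_1,\dots,\Gamma_L](\xi)=\tfrac32\pi^{2/3}\min\Big\{\sum_l|\eta_l|^{2/3}:\ \sum_l\Gamma_l^{1/2}\eta_l=\xi\Big\}.$$
This function of $\xi$ is even, subadditive and homogeneous of degree $2/3$. It is jointly continuous in $\xi$ and the matrices, because the invertible matrix absorbs small perturbations. Put
$$c(x,\xi)=c[g_1(x),\dots,g_L(x)](\xi),\qquad \mathcal D=\{(x,\xi)\in\mathcal X\times\mathbb R^d:\ c(x,\xi)<1\}.$$
The kernels $Q_l$ are smooth by Appendix A, and one $g_l$ is invertible by Lemma B.1. Hence $\mathcal D$ is open, bounded and nonempty. We write $\langle\cdot\rangle_{\mathcal D}$ for the mean over $\mathcal D$.

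## 3 Main Results

### 3.1 The eigenvalue gain

**Theorem 3.1.** *Under Assumptions 1 and 2, all $\lambda_j$ and $\mu_j$ are positive, and the following statements hold.*

*(a) The gain has the geometric mean*
$$\lim_{N\to\infty}\Big(\prod_{j=1}^N\frac{\mu_j}{j^{2k/d}\lambda_j}\Big)^{1/N}=\gamma(\mathcal T):=\Big(\frac{e(2\pi)^d}{|\mathcal D|}\Big)^{2k/d}\exp\big\langle\log|p|^2\big\rangle_{\mathcal D}.$$

*(b) The averages $\frac1N\sum_{j\le N}\big|\log\frac{\mu_j}{j^{2k/d}\lambda_j}\big|$ are bounded. In particular, for each $\varepsilon>0$ there is $C$ such that*
$$C^{-1}j^{2k/d}\le\mu_j/\lambda_j\le Cj^{2k/d}$$
*outside a set of indices of upper density at most $\varepsilon$.*

*(c) There is $C$ such that $\mu_j\ge(1-o(1))\,C_{\mathcal T}^{-2}\,\lambda_{j+\lceil Cj^{1-1/d}\rceil}$ as $j\to\infty$.*

In the proof, $N\to\infty$ and the scales $h$ and $\Lambda$ are defined by
$$N=(2\pi h)^{-d}|\mathcal D|,\qquad\Lambda=h^{-2/3}.$$
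Fix a real $\psi\in C_0^\infty(\mathbb R^d)$ with $\int\psi^2=1$. For $z=(x,\xi)$, set
$$\psi_z(y)=\Lambda^{d/2}\psi(\Lambda(y-x))e^{i\xi\cdot(y-x)/h},\qquad Uv(z)=(2\pi h)^{-d/2}\int v\,\overline{\psi_z}.$$
By Plancherel's theorem, $U:L^2(\mathbb R^d)\to L^2(\mathbb R^{2d})$ is an isometry. We denote both norms by $\|\cdot\|_2$. Before applying $U$ to $f\in\mathcal H$, we restrict $f$ to $\mathcal X$ and extend it by zero.

The network enters only through the next proposition, which is proved in Appendices A and B.

**Proposition 3.2.**

*(i) For each ball there is $a>0$ such that every cutoff $\chi$ supported in it satisfies*
$$|\widehat{\chi f}(\xi)|^2\le C_\chi e^{-a|\xi|^{2/3}}\|f\|_{\mathcal H}^2.$$
*This part does not need Assumption 1.*

*(ii) For $\kappa<1$, each point of $\mathcal X$ has a neighborhood $O\subset\mathcal X$ such that, for all $x\in O$ and all cutoffs $\chi$ supported in $O$,*
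$$|\widehat{\chi f}(\xi)|^2\le C_\chi e^{-\kappa c(x,\xi)}\|f\|_{\mathcal H}^2.$$

*(iii) If $z\in\mathcal X\times\mathbb R^d$ and $\kappa>c(z)$, there are $f_N\in\mathcal H$ with $\|f_N\|_{\mathcal H}^2\le e^{\kappa\Lambda}$ and $\|f_N-\psi_z\|\to0$.*

### 3.2 The leading eigenspace

Let $P_N$ be the orthogonal projection of $L^2(\mathbb R^d)$ onto the first $N$ eigenfunctions of $K$, extended by zero. Since $U$ is an isometry,
$$\int\|P_N\psi_z\|^2dz=(2\pi h)^dN=|\mathcal D|.\tag{2}$$
We first show that these eigenfunctions fill $\mathcal D$.

**Lemma 3.3.** *We have $\lambda_N=e^{-(1+o(1))\Lambda}$, and $\|P_N\psi_z\|\to1$ for every $z\in\mathcal D$.*

*Proof.* Fix $\kappa\in(0,1)$, $\varepsilon>0$ and a compact $F\subset\mathcal X$ with $|\mathcal X\setminus F|<\varepsilon$. Cover $\mathcal X$ by the cubes $I$ of a grid, and let $I'$ be $I$ dilated by $1+\varepsilon$ about its center. Choose the grid so fine that $I'$ lies in a neighborhood from Proposition 3.2(ii) whenever $I$ meets $F$, and the other cubes have total volume less than $2\varepsilon$. Put $c_I(\xi)=\sup_{x\in I}c(x,\xi)$ for cubes of the first kind, and $c_I(\xi)=a|\xi|^{2/3}$ for the others.

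Take cutoffs $\chi_I$ supported in $I'$ and equal to $1$ on $I$. Expand each $\chi_If$ in a Fourier series on $I'$, and require the coefficients with $c_I(\xi)\le\kappa\Lambda$ to vanish. The number of these linear conditions is
$$(1+o(1))\frac{\kappa^{3d/2}}{(2\pi h)^{d}}\sum_I|I'|\,|\{c_I\le1\}|\le\kappa^{3d/2}(1+C\varepsilon+o(1))N,$$
which is less than $N$ if $\varepsilon$ is small. Under these conditions, Parseval's identity and Proposition 3.2 give $\|f\|^2\le Ce^{-\kappa^3\Lambda}\|f\|_{\mathcal H}^2$. By the min–max principle, and since $\kappa<1$ is arbitrary, $\lambda_N\le e^{-(1-o(1))\Lambda}$.

Now suppose that $\lambda_N\le e^{-\kappa\Lambda}$ along a sequence of $N$, for some $\kappa>0$. If $c(z)<\kappa'<\kappa$, then Proposition 3.2(iii) gives, along this sequence,
$$\|(1-P_N)\psi_z\|\le o(1)+\lambda_N^{1/2}e^{\kappa'\Lambda/2}\to0.$$
Taking $\kappa<1$ close to $1$ proves the second assertion. For $\kappa>1$, Fatou's lemma and (2) would give $|\{c<\kappa\}|\le|\mathcal D|$, which is false. This proves the first assertion. ∎

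The next lemma treats the boundary. Its part (ii) is what allows us to use an inequality known only on $C_0^\infty(\mathcal X)$.

**Lemma 3.4.** *Fix an integer $m\ge k$ and put $\delta=h^{1/10}$. There are constants $A,C$ such that the following holds for large $N$.*

*(i) Every $f\in\mathcal H$ satisfies $\|f\|_{C^m(\overline{\mathcal X})}\le h^{-C}(\|f\|+e^{-2\Lambda}\|f\|_{\mathcal H})$.*

*(ii) On a subspace $\mathcal H^\circ$ of codimension at most $r=\lceil Ch^{1-d}\rceil$,*
$$\|f\|\le C_{\mathcal T}\|\mathcal Tf\|+Ce^{-2\Lambda}\|f\|_{\mathcal H},\qquad\max_{|\alpha|\le m}\sup_{\partial\mathcal X}|D^\alpha f|\le e^{-2\Lambda}\|f\|_{\mathcal H}.$$

*(iii) There is a subspace $\mathcal H'$ of codimension at most $C\delta N$ with the following property. For each $f\in\mathcal H'$ there is $v\in C_0^\infty(\mathcal X)$, supported at distance at least $\delta$ from $\partial\mathcal X$, with*
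$$\|f-v\|_{C^m(\overline{\mathcal X})}+\big\||\xi|^m\hat v\big\|_{L^2(|\xi|>A/h)}\le e^{-2\Lambda}\|f\|_{\mathcal H}.$$

*Proof.* Fix a cutoff $\chi_*$ equal to $1$ near $\overline{\mathcal X}$. In the Fourier inversion formula for $\chi_*f$, keep only $|\xi|\le A/h$, and replace $e^{ix\cdot\xi}$ by its Taylor polynomial of degree $n=\lceil C/h\rceil$. This defines a polynomial $Sf$ depending linearly on $f$. If first $A$ and then $C$ are large, Proposition 3.2(i) gives
$$\|f-Sf\|_{C^m(\overline{\mathcal X})}\le e^{-2\Lambda}\|f\|_{\mathcal H}.\tag{3}$$
Part (i) follows from (3) and Lemma C.1.

Let $\mathcal H^\circ$ consist of those $f$ for which $\Theta^{m+1}$ divides $Sf$. Among polynomials of degree at most $n$, the multiples of $\Theta^{m+1}$ have codimension $O(n^{d-1})$. They vanish on $\partial\mathcal X$ together with their derivatives up to order $m$. They therefore lie in the $W^{k,2}$-closure of $C_0^\infty(\mathcal X)$, where the inequality of Assumption 2 holds. Together with (3), this proves (ii).

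For (iii), take a partition of unity $\chi_\nu(x)=\chi(x/\delta-\nu)$, $\nu\in\mathbb Z^d$, where $\chi$ is a cutoff supported in $(-1,1)^d$. We consider only those $\chi_\nu$ whose support meets $\overline{\mathcal X}$. For $|\xi|\ge1/h$ we have $(\delta|\xi|)^{4/5}\ge|\xi|^{18/25}\ge|\xi|^{2/3}$. Splitting the convolution $\hat\chi_\nu*\widehat{\chi_*f}$ at radius $|\xi|/2$ thus gives
$$|\widehat{\chi_\nu f}(\xi)|\le Ce^{-a|\xi|^{2/3}}\|f\|_{\mathcal H},\qquad|\xi|\ge1/h.\tag{4}$$

Call $\nu$ interior if $\delta(\nu+[-2,2]^d)\subset\mathcal X$. There are $O(\delta^{1-d})$ other indices. For each of them, require the Fourier coefficients of $\chi_\nu f$ on $\delta(\nu+[-1,1]^d)$ with $|\xi|\le A/h$ to vanish. These $O(\delta^{1-d}(\delta/h)^d)=O(\delta N)$ conditions define $\mathcal H'$. Let $v$ be the sum of $\chi_\nu f$ over the interior indices. By (4), both norms in (iii) are at most $h^{-C}e^{-aA^{2/3}\Lambda}\|f\|_{\mathcal H}$, and we take $A$ large. ∎

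We will use repeatedly that
$$r\Lambda=O(h^{1/3}N)=o(N).\tag{5}$$
Thus $r$ directions may each lose a factor $e^{-C\Lambda}$ without affecting a geometric mean of $N$ terms.

### 3.3 The operator on the leading eigenspace

Let $t_1\ge\dots\ge t_N$ be the singular values of $h^k\mathcal T:V_N\to L^2(\mathcal X)$, where $V_N$ now carries the norm of $L^2(\mathcal X)$.

**Lemma 3.5.** *For every $\varepsilon>0$,*
$$\frac1N\sum_{j\le N}\log_+\frac{t_j}{\varepsilon}\to\Big\langle\log_+\frac{|p|}{\varepsilon}\Big\rangle_{\mathcal D},\qquad\frac1N\sum_{j\le N-r}\log t_j\to\langle\log|p|\rangle_{\mathcal D}.$$

*Proof.* Enlarge $A$ so that $B=\mathcal X\times\{|\xi|<A+1\}$ contains $\mathcal D$. Put $b=|p|\mathbf 1_B$ and $V'=V_N\cap\mathcal H'$.

*Step 1: replacing the operator by its symbol.* We claim that, for $f\in V'$ with $\|f\|=1$,
$$\big|\,\|h^k\mathcal Tf\|-\|bUf\|_2\,\big|+\|\mathbf 1_{B^c}Uf\|_2\le Ch^{1/3}.\tag{6}$$
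By Lemma 3.3, $\|f\|_{\mathcal H}\le e^\Lambda$. So we may replace $f$ by the function $v$ of Lemma 3.4(iii), at a cost $O(e^{-\Lambda})$. The bound on $\hat v$ gives $\|h^{|\alpha|}D^\alpha v\|\le C$ for $|\alpha|\le k$. The lower-order terms of $h^k\mathcal T$ therefore contribute $O(h)$.

Integration by parts gives $i\xi_jUv=U(h\partial_jv)+h\Lambda\,U'v$, where $U'$ is the transform with window $\partial_j\psi$. Iterating this identity and using $h\Lambda=h^{1/3}$, we obtain
$$\|(i\xi)^\alpha Uv-U(h^kD^\alpha v)\|_2\le Ch^{1/3},\qquad|\alpha|=k.$$
These transforms vanish for $x\notin\mathcal X$, because $\Lambda^{-1}=o(\delta)$. For $w=h^kD^\alpha v$, Plancherel's theorem in $\xi$ and the Lipschitz bound on $a_\alpha$ give $\|U(a_\alpha w)-a_\alpha(x)Uw\|_2\le C/\Lambda$. Hence $\|U(h^k\mathcal Tv)-pUv\|_2\le Ch^{1/3}$.

Finally, Plancherel's theorem in $x$ gives
$$\int|Uv(x,\xi)|^2dx=(2\pi)^{-2d}h^{-d/3}\int|\hat v(\eta)|^2\,\big|\hat\psi\big(h^{-1/3}(h\eta-\xi)\big)\big|^2d\eta.$$
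Since $\hat\psi$ decays rapidly, the bound on $\hat v$ yields $\||\xi|^k\mathbf 1_{|\xi|\ge A+1}Uv\|_2=O(h)$. This proves (6).

*Step 2: the limiting distribution.* Consider the projections $\Pi=UU^*$ and $\Pi_N=UP_NU^*\le\Pi$. The kernel of $\Pi$ is $\Pi(z,z')=(2\pi h)^{-d}\langle\psi_{z'},\psi_z\rangle$. So $(2\pi h)^d|\Pi(z,z')|^2$ is a fixed probability density in $z'-z$, rescaled by $\Lambda^{-1}$ in position and by $h^{1/3}$ in frequency. Since $b$ is bounded, and continuous at each point of $\mathcal D$, the Hilbert–Schmidt norm satisfies
$$\|[b^2,\mathbf 1_{\mathcal D}\Pi]\|_{HS}^2=\int_{\mathcal D}\int|b(z)^2-b(z')^2|^2|\Pi(z,z')|^2\,dz'dz=o(N).$$
By Lemma 3.3,
$$\|\Pi_N-\mathbf 1_{\mathcal D}\Pi\|_{HS}^2=2N-2(2\pi h)^{-d}\int_{\mathcal D}\|P_N\psi_z\|^2dz=o(N).$$
Thus $\|[b^2,\Pi_N]\|_{HS}=o(\sqrt N)$. Since $\|\Pi_N\|_{HS}=\sqrt N$, each commutation in the trace below costs $o(N)$. For every fixed $n\ge1$, (2) and Lemma 3.3 then give
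$$\operatorname{tr}(\Pi_Nb^2\Pi_N)^n=(2\pi h)^{-d}\int b^{2n}\|P_N\psi_z\|^2dz+o(N)=N\langle|p|^{2n}\rangle_{\mathcal D}+o(N).$$

So the empirical law of the singular values of $bU|_{V_N}$ converges to the law of $|p|$ on $\mathcal D$. Restriction to $V'$ shifts indices by at most $C\delta N$. By (6), the empirical law of the $t_j$ has the same limit.

Moreover, all but $C\delta N$ of the $t_j$ are bounded by (6), and all are at most $h^{-C}$ by Lemma 3.4(i). As $\delta\log(1/h)\to0$, the first assertion follows.

*Step 3: small singular values.* Let $\omega(t)=|\{z\in B:|p(z)|\le t\}|$. Assumption 2 gives $\int_0^1\omega(t)\,dt/t<\infty$, and hence $\omega(t)\log(1/t)\to0$ as $t\to0$.

Suppose that $\|h^k\mathcal Tf\|\le t\|f\|$ on a subspace $W\subset V'$. By (6) and Chebyshev's inequality, for $f\in W$ at least half of the mass of $|Uf|^2$ lies in $\{z\in B:|p|\le2(t+Ch^{1/3})\}$. For an orthonormal basis $(f_i)$ of $W$, Bessel's inequality gives $\sum_i|Uf_i(z)|^2\le(2\pi h)^{-d}$. Integrating over this set bounds $\dim W$, and we obtain
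$$\#\{j:t_j\le t\}\le CN\big(\omega(4t)+\omega(Ch^{1/3})+\delta\big).$$
By Lemma 3.4(ii), $t_{N-r}\ge h^k/(2C_{\mathcal T})$. Integrating the last bound against $dt/t$ from this value to $\varepsilon$ gives
$$\limsup_{N\to\infty}\frac1N\sum_{j\le N-r}\log_+\frac\varepsilon{t_j}\le C\int_0^\varepsilon\omega(4t)\frac{dt}t .$$
The right side tends to $0$ with $\varepsilon$. The second assertion now follows from the first, from $r=o(N)$, and from the identity $\log t=\log\varepsilon+\log_+(t/\varepsilon)-\log_+(\varepsilon/t)$. ∎

### 3.4 Effect on the spectrum

*Proof of Theorem 3.1.* The space $V_{N+r}\cap\mathcal H^\circ$ has dimension at least $N$. On it,
$$C_{\mathcal T}\|\mathcal Tf\|\ge(\lambda_{N+r}^{1/2}-Ce^{-2\Lambda})\|f\|_{\mathcal H}.$$
By Lemma 3.3, $\lambda_{N+r}=e^{-(1+o(1))\Lambda}$. This proves (c), the positivity of all eigenvalues, and
$$\mu_N\ge e^{-(1+o(1))\Lambda}.\tag{7}$$
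For $j\le N$, put $y_j=\log(h^{2k}\mu_j/\lambda_j)$.

*Lower bound.* Let $W\subset V_N$ be spanned by the singular vectors belonging to $t_1,\dots,t_{N-r}$. Factor $\mathcal T|_W$ as
$$(W,\|\cdot\|_{\mathcal H})\to(W,\|\cdot\|)\to L^2(\mathcal X).$$
By interlacing, the $j$-th singular value of the first map is at least $\lambda_{j+r}^{1/2}$. Restriction to $W$ can only decrease singular values, and determinants multiply. Hence
$$\prod_{j\le N-r}\mu_j\ge\prod_{j\le N-r}h^{-2k}t_j^2\lambda_{j+r},$$
and therefore
$$\sum_{j\le N}y_j\ge2\sum_{j\le N-r}\log t_j+r\log\frac{h^{2k}\mu_N}{\lambda_1}.$$
The last term is $o(N)$ by (5) and (7). Lemma 3.5 gives
$$\liminf_{N\to\infty}\frac1N\sum_{j\le N}y_j\ge\langle\log|p|^2\rangle_{\mathcal D}.\tag{8}$$

*Upper bound.* Fix $\rho\in(1,2)$ and let $M=\lceil\rho N\rceil$. By Lemma 3.4(i), Lemma 3.3 and (7), the norm of $\mathcal T:V_M^\perp\to L^2(\mathcal X)$ is at most $h^{-C}(\lambda_M^{1/2}+e^{-2\Lambda})=o(\mu_N^{1/2})$. Restricting $\mathcal T$ from $\mathcal H$ to $V_M$ thus changes $\mu_1,\dots,\mu_N$ by a uniform factor $1+o(1)$.

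Factor this restriction through $(V_M,\|\cdot\|)$, and apply Lemma C.2 with $J=\{j\le N:y_j>\log\varepsilon^2\}$. Writing $t_j^{(M)}$ for the numbers of Lemma 3.5 at level $M$, we get
$$\sum_{j\le N}(y_j-\log\varepsilon^2)_+\le2\sum_{j\le M}\log_+\frac{t_j^{(M)}}\varepsilon+\frac{2k}dN\log\frac MN+o(N).$$
Let $N\to\infty$ and then $\rho\to1$. This gives
$$\limsup_{N\to\infty}\frac1N\sum_{j\le N}\max(y_j,\log\varepsilon^2)\le\big\langle\log\max(|p|^2,\varepsilon^2)\big\rangle_{\mathcal D}.\tag{9}$$

By (8), and (9) with $\varepsilon\to0$, the mean of the $y_j$ tends to $\langle\log|p|^2\rangle_{\mathcal D}$. By (8), and (9) with $\varepsilon=1$, the mean of the $|y_j|$ is bounded. Finally,
$$\log\frac{\mu_j}{j^{2k/d}\lambda_j}=y_j+\frac{2k}d\log\frac{(2\pi)^dN}{|\mathcal D|\,j},\qquad\frac1N\sum_{j\le N}\log\frac Nj\to1.$$
This proves (a) and (b). ∎

The theorem also has consequences for individual eigenvalues.

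**Corollary 3.6.** *Let $\mu_j'$ be either of the following sequences.*

*(i) The eigenvalues for another operator that satisfies Assumption 2 and has the same principal symbol.*

*(ii) The NTK eigenvalues for the loss with a boundary penalty, that is, the squared singular values of $f\mapsto(\mathcal Tf,\sqrt w\,\mathcal Bf)$ from $\mathcal H$ to $L^2(\mathcal X)\oplus L^2(\partial\mathcal X)$. Here $w>0$ is fixed, and $\mathcal B$ is any differential operator with bounded coefficients.*

*Then $\frac1N\sum_{j\le N}|\log(\mu_j'/\mu_j)|\to0$. In particular, $\mu_j'/\mu_j\to1$ along a set of indices of density one.*

*Proof.* (i) Write the second operator as $\mathcal T+\mathcal R$. For $s>0$, the vector-valued operator $(\mathcal T,s\mathcal R)$ satisfies Assumption 2 with the same $|p|$. Its eigenvalues $\mu_j''$ satisfy $\mu_j\le\mu_j''$ and $\mu_j'\le(1+s^{-2})\mu_j''$. By Theorem 3.1(a), the means of $\log(\mu_j''/\mu_j)$ and $\log(\mu_j''/\mu_j')$ both tend to $0$. The upper limit in question is therefore at most $2\log(1+s^{-2})$. Let $s\to\infty$.

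(ii) Apply Lemma 3.4 with $m$ at least the order of $\mathcal B$. We have $\mu_j\le\mu_j'$. By (7), we also have $\mu_{j+r}'\le\mu_j+Ce^{-4\Lambda}=(1+o(1))\mu_j$ uniformly for $j\le N$. Hence, by (5),
$$0\le\sum_{j\le N}\log(\mu_j'/\mu_j)\le r\log(\mu_1'/\mu_N)+o(N)=o(N).\qquad∎$$

### 3.5 An operator that strengthens spectral bias

The lemma in [5, Section 3.3] asserts that $\lambda_j\le C_{\mathcal T}^2\mu_j$ whenever $\mathcal T$ is symmetric on $C_0^\infty(\mathcal X)$, $C_{\mathcal T}<\infty$ and all $\mu_j>0$. Its proof takes a supremum over functions $\mathcal Tv$, $v\in C_0^\infty(\mathcal X)$, as if they were dense in $L^2(\mathcal X)$. However, they are all orthogonal to the solutions of $\mathcal Tu=0$. The next example shows that even boundedness of $\lambda_j/\mu_j$ can fail for an activation admitted in [5].

**Proposition 3.7.** *Let $\mathcal X$ be the unit disc, $L=1$, $\beta=0$, and*
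$$\sigma(t)=\tanh t+\max(t,0)^6,\qquad\mathcal T=-(x\cdot\nabla+8)(x\cdot\nabla-6).$$
*Then $\mathcal T$ is symmetric and satisfies Assumption 2, and all $\mu_j$ are positive. However, $\lambda_j\ge aj^{-14}$ and $\mu_j\le Ce^{-aj^{1/3}}$.*

*Proof.* We have $\mathcal T=\mathcal E^*\mathcal E$ with $\mathcal E=x\cdot\nabla-6$. Since $\operatorname{Re}\langle\mathcal Ev,v\rangle=-7\|v\|^2$ on $C_0^\infty(\mathcal X)$, we get $\langle\mathcal Tv,v\rangle\ge49\|v\|^2$. Also, $\log|p|=2\log|x\cdot\xi|$ is integrable.

The NTK has the features $(\sigma(w\cdot x),\,x\sigma'(w\cdot x))$ with $w\sim N(0,I_2)$. Integration against them defines an operator $A_1+A_2$ into $L^2(\mathcal X)$, where $A_1$ comes from tanh and $A_2$ from the sixth power. The features of $A_2$ are homogeneous of degree $6$ in $x$, so $\mathcal TA_2=0$. Thus
$$\lambda_j=s_j(A_1+A_2)^2,\qquad\mu_j=s_j(\mathcal TA_1)^2.$$
By Proposition 3.2(i) and truncation of Fourier series, $s_j(A_1)$ and $s_j(\mathcal TA_1)$ are at most $Ce^{-aj^{1/3}}$.

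The closed range of $\mathcal TA_1$ contains $\mathcal T\tanh(w\cdot x)$ for every $w$. Differentiating at $w=0$ shows that it contains $(n+8)(n-6)x_1^n$ for every odd $n$. So all $\mu_j$ are positive.

Finally, $A_2$ maps the orthonormal functions $(e^{in\arg w},0)$ to the orthogonal functions $Cc_n|x|^6e^{in\arg x}$, where $c_n$ are the Fourier coefficients of $\max(\cos\theta,0)^6$. The sixth derivative of this function has opposite jumps at $\pm\pi/2$, so $|c_n|\ge an^{-7}$ for large odd $n$. Hence $s_j(A_1+A_2)\ge s_{2j}(A_2)-s_j(A_1)\ge aj^{-7}$ for large $j$. ∎

## 4 Examples

In this section, we evaluate $\gamma$ for operators that appear in the experiments of [5]. On every domain covered by Theorem 3.1,
$$\gamma(1+\Delta)=\gamma(\Delta)=\gamma(\nabla)^2,\qquad\gamma(\Delta^2)=\gamma(\Delta)^2.$$

**A ball.** Let $\mathcal X$ be a ball centered at the origin, and let $\beta>0$. The set $\mathcal D$ is invariant under simultaneous rotations of $x$ and $\xi$, so $\xi/|\xi|$ is uniformly distributed over the sphere. For constant coefficients this gives
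$$\gamma(\mathcal T)=\gamma(\nabla)^k\,M(p)^2,\qquad M(p)=\exp\Big(\frac1{|S^{d-1}|}\int_{S^{d-1}}\log|p|\Big).$$
Operators of equal order are thus compared by the spherical Mahler measure $M(p)$ alone, whatever the depth, bias and radius. In dimension two, the mean of $\log|\cos\theta|$ is $-\log2$, and so
$$\gamma(\partial_1^2-\partial_2^2)=\tfrac14\gamma(\Delta),\qquad\gamma(\partial_2-\partial_1^2)=\tfrac1{16}\gamma(\Delta).$$

**An interval.** For $d=1$, the fiber of $\mathcal D$ over $x$ is a symmetric interval of length proportional to $\max_l\sqrt{g_l(x)}$. Let $\varrho$ be the probability density on $\mathcal X$ proportional to this function. For $L=1$ it is proportional to $(\beta^2+x^2)^{-1/2}$. Then
$$\gamma(\partial^k)=\Big(\pi\exp\int_{\mathcal X}\varrho\log\varrho\Big)^{2k}.$$

The experiments in [5] impose Dirichlet conditions on $(0,1)$ in two ways. A penalty with any fixed weight leaves this constant unchanged, by Corollary 3.6. The hard constraint gives $\mathcal Tu=-(x(1-x)u)''$, which satisfies Assumption 2 by the Hardy and Poincaré inequalities. Its constant is
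$$\gamma(\mathcal T)=\gamma(\partial^2)\exp\Big(2\int_0^1\varrho(x)\log\big(x(1-x)\big)\,dx\Big).$$
The dependence of the spectrum on such multipliers was examined numerically in [20].

## 5 Conclusion

For infinitely wide tanh networks, an operator of order $k$ multiplies the $j$-th NTK eigenvalue by $\gamma j^{2k/d}$ in geometric mean. The equation enters only through the modulus of its principal symbol, and the network only through $\mathcal D$. The gain is polynomial, so it does not remove the stretched-exponential decay. For other activations it can turn into a loss, as Proposition 3.7 shows.

We have not proved that $\mu_j/(j^{2k/d}\lambda_j)$ converges term by term. The theorem also leaves out the shallow bias-free network, for which $g_1$ is singular.

## Appendix A. Fourier decay of the NTK

Fix positive definite matrices $\Gamma_1,\dots,\Gamma_L$ and put $\vartheta=c[\Gamma_1,\dots,\Gamma_L]$, which is comparable to $|\xi|^{2/3}$. Call a continuous kernel $Q(x,x')=\langle\Phi(x),\Phi(x')\rangle$ *regular* on an open set $O$ if
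$$|\widehat{\chi\Phi}(\xi)|\le C_{\chi,\kappa}e^{-\kappa\vartheta(\xi)/2}$$
for all cutoffs $\chi$ supported in $O$ and all $\kappa<1$. The left side is a Hilbert space norm and depends only on $Q$ and $\chi$.

Regular kernels are smooth. Polynomial kernels are regular, and so are sums of regular kernels. Products are regular as well. Indeed, the transform of a tensor product of features is a convolution, and subadditivity gives
$$e^{-s\vartheta}*e^{-s'\vartheta}\le Ce^{-s\vartheta},\qquad0<s<s'.\tag{10}$$

**Lemma A.1.** *Let $Z$ be a centered Gaussian field whose covariance is regular on $O$. Suppose that $\operatorname{Cov}(\nabla Z(x)-Z(x)u)\preceq\Gamma$ on $O$, for a fixed $u\in\mathbb R^d$ and some $\Gamma\in\{\Gamma_1,\dots,\Gamma_L\}$. If $\varphi$ is tanh or one of its derivatives, then $\mathbb E\,\varphi(Z(x))\varphi(Z(x'))$ is regular on $O$.*

*Proof.* In this proof, $\|\cdot\|_q$ is the norm of $L^q(\mathbb P)$. Fix a cutoff $\chi$ supported in $O$, and numbers $\kappa\in(0,1)$, $q>2$ and $A\ge1$. Let $Y=\chi_1Z$, where $\chi_1$ is a cutoff supported in $O$ and equal to $1$ near $\operatorname{supp}\chi$. Since $\hat Y$ is Gaussian,
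$$\|\hat Y(\zeta)\|_s\le C_{\kappa'}\sqrt s\,e^{-\kappa'\vartheta(\zeta)/2},\qquad s\ge2,\ \kappa'<1.\tag{11}$$
By Minkowski's inequality, $S=\int|\hat Y|e^{\vartheta/4}$ is sub-Gaussian. In particular, $Y$ has a smooth version.

Let $R=|\xi|$ be large and $T=AR^{-1/3}$. Split $Y=Y_0+Y_1$, where $\hat Y_0=\hat Y\mathbf 1_{|\zeta|\le\delta R}$ and $\delta>0$ is a small constant depending on $A$. We claim that, for every $\varphi$ as in the statement and all $\eta\ne0$,
$$\big\|\widehat{\chi\varphi(Y_0)}(\eta)\big\|_q\le Ce^{8/T^2}e^{-\kappa\vartheta(\eta)/q}+Ce^{-R},\tag{12}$$
with $C$ independent of $R$ and $\eta$.

*Step 1: a random strip without poles.* Put $\ell=|\Gamma^{-1/2}\eta|$ and $v=\Gamma^{-1}\eta/\ell$, so that $v^\top\Gamma v=1$ and $v\cdot\eta=\ell$. Let
$$X=\sup_{\operatorname{supp}\chi}|\partial_vZ-(u\cdot v)Z|.$$
The field in this supremum has variance at most $1$, and $X\le CS$. By Lemma C.3, $\mathbb Ee^{\kappa X^2/2}\le C$ uniformly in $v$.

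For $|\zeta|\le\delta R$ we have $T|\zeta|\le A\delta^{1/3}|\zeta|^{2/3}$, and for $|\zeta|>\delta R$ we have $T|\zeta|\ge1$. So, if $\delta$ is small and $0\le t\le T$,
$$\big|\mathbf 1_{|\zeta|\le\delta R}\,e^{tv\cdot\zeta}-1-tv\cdot\zeta\big|\le CT^2e^{\vartheta(\zeta)/4}.$$
By Fourier inversion, the entire function $Y_0$ satisfies
$$|Y_0(x-itv)-Z(x)+it\,\partial_vZ(x)|\le CT^2S,\qquad x\in\operatorname{supp}\chi.$$
Set $\varepsilon=(1-\kappa)\pi/6$. The right side is at most $\varepsilon$ outside an event of probability at most $Ce^{-aR^{4/3}}$. Since $\varphi$ is bounded on $\mathbb R$, that event contributes at most $Ce^{-R}$ to (12).

Outside that event, put $\tau=\min(T,\kappa\pi/(2X))$. For $0\le t\le\tau$ and $x\in\operatorname{supp}\chi$, the number $w=Y_0(x-itv)$ satisfies
$$|\operatorname{Im}w|\le\frac\pi2-2\varepsilon+T|u\cdot v|\,|Z(x)|\le\frac\pi2-\varepsilon+|\operatorname{Re}w|.$$
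This region stays a fixed distance from the poles of tanh, so $\varphi$ is holomorphic and bounded there.

*Step 2: shifting the contour.* Let $n=\lfloor R\rfloor$ and $\chi_t=\sum_{j\le n}(-it\partial_v)^j\chi/j!$. Since $Tn^{1/4}\to0$, the derivative bounds on $\chi$ give, for $0\le t\le T$,
$$|\chi_t|\le C,\qquad|(\partial_t+i\partial_v)\chi_t|=\frac{t^n|\partial_v^{n+1}\chi|}{n!}\le e^{-R}.$$
Let $F(y)=\varphi(Y_0(y))e^{-i\eta\cdot y}$ and $I(t)=\int\chi_t(x)F(x-itv)\,dx$. Integration by parts gives
$$I'(t)=\int(\partial_t+i\partial_v)\chi_t(x)\,F(x-itv)\,dx.$$
By Step 1, $|F(x-itv)|\le Ce^{-t\ell}$ for $t\le\tau$. Hence $|I(0)|\le Ce^{-\tau\ell}+Ce^{-R}$.

We now use the elementary inequalities
$$\frac{\pi\ell}X+\frac{X^2}2\ge\frac32(\pi\ell)^{2/3}\ge\vartheta(\eta),\qquad T\ell+\frac8{T^2}\ge2\ell^{2/3}\ge\frac{\vartheta(\eta)}2 .$$
They give
$$\mathbb Ee^{-q\tau\ell}\le e^{-qT\ell}+\mathbb Ee^{-\kappa\pi\ell/X}\le\big(e^{8q/T^2}+\mathbb Ee^{\kappa X^2/2}\big)e^{-\kappa\vartheta(\eta)},$$
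which proves (12).

*Step 3: restoring the high frequencies.* By Taylor's formula,
$$\chi\varphi(Z)=\sum_{j<J}\chi\varphi^{(j)}(Y_0)\,Y_1^j/j!+O(|\chi|\,|Y_1|^J).$$
By (11), $\|\sup|Y_1|\|_s\le C_se^{-a(\delta R)^{2/3}}$, with $a$ independent of $s$. For a large fixed $J$, the Fourier transform of the remainder therefore has $L^2(\mathbb P)$ norm at most $Ce^{-\vartheta(\xi)}$.

By (10), (11) and Hölder's inequality, $\|\widehat{Y_1^j}(\zeta)\|_s\le C_{s,j}e^{-\kappa\vartheta(\zeta)/2}$ for $j\ge1$, uniformly in $R$. Convolve this bound with (12), using Hölder's inequality with $1/q+1/s=1/2$ and then (10). The term $j=0$ is covered by (12) itself. We obtain
$$\big\|\widehat{\chi\varphi(Z)}(\xi)\big\|_2\le C\exp\Big(\frac{8|\xi|^{2/3}}{A^2}-\frac{\kappa\vartheta(\xi)}q\Big).$$
Since $A$ can be arbitrarily large, $\kappa$ close to $1$ and $q$ close to $2$, the kernel is regular. ∎

*Proof of Proposition 3.2(i) and (ii).* If $\Phi$ is a feature map of $K$, then $|\widehat{\chi f}(\xi)|\le|\widehat{\chi\Phi}(\xi)|\,\|f\|_{\mathcal H}$. So it suffices to show that $K$ is regular for suitable $\vartheta$.

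For (i), take $u=0$ and all $\Gamma_l$ equal to a large multiple of the identity, so that $\vartheta=a|\xi|^{2/3}$. Suppose that $Q_l$ is regular on every ball for some such $\vartheta$, as $Q_1$ is. Then $\operatorname{Cov}\nabla Z_l$ is locally bounded. After enlarging the multiple, Lemma A.1 shows that $Q_{l+1}$ and $\dot Q_l$ have the same property. By induction and (1), so does $K$.

For (ii), fix $x_0\in\mathcal X$ and take
$$\Gamma_l=g_l(x_0)+\varepsilon I,\qquad u_l=\operatorname{Cov}(\nabla Z_l(x_0),Z_l(x_0))/Q_l(x_0,x_0).$$
By continuity, $\operatorname{Cov}(\nabla Z_l-Z_lu_l)\preceq\Gamma_l$ on a small ball $O$ around $x_0$. The same induction shows that $K$ is regular on $O$. If $\varepsilon$ and $O$ are small, continuity and homogeneity give $\vartheta\ge\sqrt\kappa\,c(x,\cdot)$ for all $x\in O$. ∎

## Appendix B. Wave packets in the RKHS

Write $Q_l(x,x')=\langle\Phi_l(x),\Phi_l(x')\rangle$, with $\Phi_l$ taking values in a real Hilbert space. The map $\Phi_l$ is smooth and does not vanish on $\mathcal X$. Fix $x_0\in\mathcal X$ and put
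$$d_l(x)=\operatorname{dist}\big(\Phi_l(x_0),\mathbb R\Phi_l(x)\big).$$
The matrix $g_l(x_0)$ is the Gram matrix of the components of the vectors $\partial_i\Phi_l(x_0)$ orthogonal to $\Phi_l(x_0)$. Let $\mathcal N_l$ be the span of these components.

**Lemma B.1.** *Let $l=1$ if $\beta>0$, and $l=2$ if $\beta=0$. Then $g_l(x_0)$ is positive definite, and $d_l(x)\ge a|x-x_0|$ for all $x\in\mathcal X$.*

*Proof.* For $\beta>0$, both claims are immediate from $\Phi_1(x)=(x,\beta)$.

For $\beta=0$, $\Phi_2(x)$ is the function $w\mapsto\tanh(w\cdot x)$ in Gaussian $L^2$. Suppose that $(v\cdot w)\sigma'(w\cdot x_0)=t\tanh(w\cdot x_0)$ for all $w$. Letting $w\to\infty$ along $x_0$ gives $t=0$, and then $v=0$. Thus $g_2(x_0)$ is positive definite. Since
$$d_2(x)^2=(x-x_0)^\top g_2(x_0)(x-x_0)+o(|x-x_0|^2),$$
the bound holds near $x_0$.

For $x\ne0$, comparing suprema shows that $\Phi_2(x)$ and $\Phi_2(x_0)$ are proportional only if $x=\pm x_0$. We have $-x_0\notin\overline{\mathcal X}$, because $\mathcal X$ is open, convex and does not contain $0$. As $x\to0$, $\Phi_2(x)/|x|$ accumulates only at nonzero linear functions of $w$, whereas $\Phi_2(x_0)$ is not linear. By compactness, $d_2$ is bounded below outside each neighborhood of $x_0$. ∎

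*Proof of Proposition 3.2(iii).* Let $z=(x_0,\xi)$, and take minimizers $\eta_l$ in the definition of $c(z)$. We have
$$\inf_{s>0}\Big(\frac{|\eta_l|^2}{2s^2}+\pi s\Big)=\frac32(\pi|\eta_l|)^{2/3}.$$
By the Gram description of $g_l$, for each $s>0$ there is $b\in\mathcal N_l$ with $|b|\le|\eta_l|/s$ and $s\langle b,\nabla\Phi_l(x_0)\rangle=g_l(x_0)^{1/2}\eta_l$. Hence there are $s_l>0$, $b_l\in\mathcal N_l$ and $\varepsilon\in(0,1)$ with
$$\sum_ls_l\langle b_l,\nabla\Phi_l(x_0)\rangle=\xi,\qquad\sum_l\Big(\frac{|b_l|^2}{2-\varepsilon^2}+\pi s_l\Big)<\kappa.\tag{13}$$

*Step 1: one layer.* We drop the index $l$ in this step. Realize $Z(x)$ as a standard Gaussian white noise evaluated at $\Phi(x)$. Let $\rho$ be the density of $N(\sqrt\Lambda\,b,\varepsilon^2I)$ with respect to $N(0,I)$ on $\mathcal N$, evaluated at the $\mathcal N$-component of the noise. Define
$$f(x)=\mathbb E\big[\sigma'(Z(x))\,\rho\,e^{-i\Lambda sZ(x_0)}\big].$$
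This function lies in the RKHS of $\dot Q$. Its squared norm is at most
$$\mathbb E\rho^2=C_\varepsilon e^{\Lambda|b|^2/(2-\varepsilon^2)}.$$

We use the Fourier representation
$$\sigma'(t)=\int e^{iut}\nu(u)\,du,\qquad\nu(u)=\frac u{2\sinh(\pi u/2)}.$$
Here $|(\log\nu)'|\le\pi/2$, and $(\log\nu)'(u)\to-\pi/2$ as $u\to\infty$. Let $|\cdot|_\varepsilon$ be the norm obtained by multiplying the $\mathcal N$-component by $\varepsilon$. Computing the Gaussian characteristic function, and using $b\perp\Phi(x_0)$, gives
$$f(x)=\int\nu(\Lambda s+u)\exp\Big(i\sqrt\Lambda(\Lambda s+u)\langle b,\Phi(x)\rangle-\tfrac12\big|u\Phi(x)+\Lambda s(\Phi(x)-\Phi(x_0))\big|_\varepsilon^2\Big)du.$$
Put $x=x_0+y/\Lambda$. For fixed $y$, dominated convergence gives
$$\frac{f(x)}{\nu(\Lambda s)}\,e^{-i\sqrt\Lambda\,s\langle b,\partial_y\Phi(x_0)\rangle}\longrightarrow\int e^{-\pi u/2-\frac12|u\Phi(x_0)+s\partial_y\Phi(x_0)|_\varepsilon^2}\,du=:G(y)>0.\tag{14}$$

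We also need the uniform bound
$$\frac{|f(x)|}{\nu(\Lambda s)}\le Ce^{C|y|}e^{-a\Lambda^2d(x)^2},\qquad x\in\mathcal X.\tag{15}$$
To prove it, use $|\cdot|_\varepsilon\ge\varepsilon|\cdot|$ and complete the square:
$$|u\Phi(x)+\Lambda s(\Phi(x)-\Phi(x_0))|^2=|\Phi(x)|^2(u-u_0)^2+\Lambda^2s^2d(x)^2.$$
In a fixed small neighborhood of $x_0$, $|\Phi(x)|$ is bounded below and $|u_0|\le C|y|$. There (15) follows from $\nu(\Lambda s+u)\le e^{\pi|u|/2}\nu(\Lambda s)$. Outside this neighborhood, it follows from $\int\nu=1$ and $1/\nu(\Lambda s)\le Ce^{C\Lambda}\le Ce^{C'|y|}$.

*Step 2: all layers.* Put
$$F(x)=\Lambda^{d/2}\,\frac{Q_1(x,x_0)}{Q_1(x_0,x_0)}\prod_{l=1}^L\frac{f_l(x)}{\nu(\Lambda s_l)}.$$
The first term of (1) is $Q_1\dot Q_1\cdots\dot Q_L$, and $\nu(\Lambda s_l)^2=e^{-\pi s_l\Lambda+o(\Lambda)}$. By Lemma C.4 and (13), $F\in\mathcal H$ and $\|F\|_{\mathcal H}^2=o(e^{\kappa\Lambda})$.

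By (15) and Lemma B.1, $\Lambda^{-d/2}|F(x)|\le Ce^{C|y|-a|y|^2}$ on $\mathcal X$. So (14) and dominated convergence apply. Since $\sqrt\Lambda\,\xi\cdot y=\xi\cdot(x-x_0)/h$, they show that $F$ is within $o(1)$ in $L^2(\mathcal X)$ of the wave packet at $z$ with window $\mathcal G=\prod_lG_l\in L^2(\mathbb R^d)$ in place of $\psi$.

*Step 3: changing the window.* Fix $\zeta\in\mathbb R^d$. In the layer given by Lemma B.1, we can change $b_l$ by $O(\Lambda^{-1/2})$ so that the first sum in (13) becomes $\xi+\Lambda^{-1/2}\zeta$. All the estimates persist, and the window becomes $\mathcal G(y)e^{i\zeta\cdot y}$.

These windows span a dense subspace of $L^2(\mathbb R^d)$. Indeed, if $\phi$ is orthogonal to all of them, then $\widehat{\mathcal G\phi}=0$, and $\mathcal G>0$ forces $\phi=0$. Each fixed finite combination of them is realized with squared $\mathcal H$-norm $o(e^{\kappa\Lambda})$. Approximating $\psi$ by such combinations and taking a diagonal sequence completes the proof. ∎

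## Appendix C. Auxiliary results

The following known facts were used above.

**Lemma C.1** (Markov inequality [21]). *A polynomial $P$ of degree at most $n$, where $n\ge1$, satisfies $\sup_{\mathcal X}|\nabla P|\le Cn^2\sup_{\mathcal X}|P|$. Consequently, $\|P\|_{C^m(\overline{\mathcal X})}\le C_mn^{2m+d}\|P\|$.*

The consequence holds because the first inequality forces $|P|\ge\frac12\sup_{\mathcal X}|P|$ on a subset of $\mathcal X$ of volume at least $an^{-2d}$.

**Lemma C.2** (Gelfand–Naimark [22, Theorem III.4.5]). *For $M\times M$ matrices $A,B$ and any $J\subset\{1,\dots,M\}$,*
$$\prod_{j\in J}s_j(AB)\le\prod_{j\le|J|}s_j(A)\prod_{j\in J}s_j(B).$$

It applies to any linear map $A$ on $\mathbb C^M$ after replacing $A$ by $(A^*A)^{1/2}$.

**Lemma C.3** (Borell–TIS [23, Theorem 2.1.1]). *Let $X$ be the supremum of the absolute value of an almost surely bounded centered Gaussian field with variances at most $1$. Then $\mathbb P(X>\mathbb EX+s)\le e^{-s^2/2}$ for $s>0$.*

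**Lemma C.4** (Aronszajn [24]). *If $f_i$ lies in the RKHS of $K_i$, then $\prod_if_i$ lies in the RKHS of $\prod_iK_i$, with norm at most the product of the norms. Adding a positive semidefinite kernel enlarges an RKHS and does not increase norms.*
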